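# Nonlinear Regression with Arbitrarily Dependent Errors: a Quadratic Worst-Case Cost of Dimension under Moment Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study fixed-design nonlinear regression with $n$ observations and a growing number $p$ of parameters. The errors have a common unknown mean, and their linear combinations have $q$-th moments of Gaussian size with variance scale $\lambda$. Their dependence is otherwise arbitrary. For $2\le q\le p$, under the tangential cone condition on a compact convex parameter set, a randomly perturbed Gauss–Newton method has squared prediction error of order $\lambda p^2/(qn)$ in probability. When $q/p$ is small and $n$ is a multiple of $2^p$, this bound is optimal up to a factor $\log^2(p/q)$ in a suitably scaled, well-conditioned single-index model. In the same model, penalized least squares with a fixed well-conditioned weight matrix needs a signal-to-noise ratio exponential in $p/q$, up to polynomial factors. For arbitrary bounded models we give minimax bounds in terms of a scale-dependent effective dimension. It enters the lower bound linearly and the upper bound quadratically, and for each fixed $q$ the exponent two cannot be lowered.

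## 1. Introduction

Nonlinear regression models in engineering often have many parameters, short records and serially dependent errors. Motivated by a biomechanical model of this kind, You et al. (2022) analyzed a centered, weighted and penalized least squares criterion. For a fixed number $p$ of parameters, they obtained a local minimizer converging at the rate $(\lambda_\epsilon/n)^{1/2}$, where $\lambda_\epsilon$ is the largest eigenvalue of the error covariance matrix. Their consistency theorem restricts only the first two moments of the errors. They left the case of increasing $p$ open.

Two standard cases suggest that the squared error should then be of order $p\lambda_\epsilon/n$. This is the rate for linear models with arbitrary errors, and for well-conditioned nonlinear models with Gaussian errors. We show that it fails when nonlinearity and non-Gaussian dependence occur together, and we determine what replaces it.

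Suppose that linear combinations of the errors have $q$-th moments of Gaussian size with variance scale $\lambda$. For $q=2$ this means exactly that $\lambda_\epsilon\le\lambda$. For models satisfying the tangential cone condition on a compact convex parameter set, we construct an estimator with squared prediction error of order
$$
\frac{\lambda p^2}{qn},\qquad 2\le q\le p. \tag{1.1}
$$
For small $q/p$ and $n$ a multiple of $2^p$, we prove a lower bound over these models that matches (1.1) up to $\log^2(p/q)$. Hence no fixed number of moments restores the usual dependence on $p$. In the worst case, a number of moments proportional to $p$ is both sufficient and necessary. We also show that least squares can miss (1.1) by an exponential factor. Finally, for fixed $q$ we extend the quadratic bound to every bounded model, with $p$ replaced by an effective dimension.

The fixed-dimensional theory of nonlinear least squares goes back to Jennrich (1969) and Wu (1981). Prakasa Rao (1984) and Hu (2004) treated dependent errors through moment inequalities. For independent observations, Le Cam (1973) and Birgé (1983) bounded the minimax risk of general models by local metric entropy. A condition $p^2/n\to0$ is familiar in that setting from normal approximation (Portnoy, 1988). Here the square already governs consistency.

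In high dimensions, Wu and Wu (2016) gave upper bounds for sparse linear regression with dependent errors and finitely many moments. Juditsky and Nemirovski (2018) allowed any noise with bounded covariance, and showed that linear estimators are nearly minimax over a large family of symmetric convex signal sets. Their lower bounds come from Gaussian noise, which cannot produce (1.1) for fixed $q$.

Our upper bounds borrow two ideas. The first is that randomization limits the bias caused by adaptively chosen statistics (Dwork et al., 2015; Russo and Zou, 2016). One of our sampling rules is a polynomial version of the exponential mechanism of McSherry and Talwar (2007). The second comes from statistical query learning. Our effective dimension is related to those of Blum et al. (1994) and Feldman (2017). As in Feldman's work, a minimax argument supplies either an answer or a direction that improves a reference point. The new ingredients are a sampling rule that loses only one power of the dimension, and an error distribution that forces this loss, up to logarithms, in a smooth model.

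Section 2 presents the estimators, assumptions and general results. Section 3 treats the single-index model, and Section 4 concludes. All proofs are in the supplementary material.

## 2. Methods

### 2.1 Two Estimators

Consider the model
$$
y_t=f(x_t;\theta_0)+\epsilon_t,\qquad t=1,\dots,n,
$$
with fixed $x_t$ and $\theta_0\in\Theta$. Following You et al. (2022), we remove the unknown error mean with $\Sigma_n=I_n-n^{-1}\mathbf 1\mathbf 1^T$. Let $\mathcal H$ be the range of $\Sigma_n$, and put
$$
v_\theta=\Sigma_n\big(f(x_t;\theta)\big)_{t\le n},\qquad \eta=\Sigma_n\epsilon,\qquad Y=\Sigma_ny=v_{\theta_0}+\eta .
$$
Throughout, $T=\{v_\theta:\theta\in\Theta\}$ is bounded, with diameter $D$. The squared prediction error of an estimator $\hat v$ is $n^{-1}|\hat v-v_{\theta_0}|^2$, where $|\cdot|$ is the Euclidean norm.

The first estimator is the Gauss–Newton method with artificial noise of decreasing size. Let $J_\theta$ be the Jacobian of $v_\theta$. Fix $\tau>0$, a positive integer $L$ and a starting value $\theta^{(L)}\in\Theta$. For $l=L-1,\dots,0$, set $\tau_l=(4/3)^l\tau$, draw a fresh $\xi_l\sim N(0,I_n)$, and compute
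$$
\theta^{(l)}=\arg\min_{\theta\in\Theta}\big|Y+\tau_l\xi_l-v_{\theta^{(l+1)}}-J_{\theta^{(l+1)}}(\theta-\theta^{(l+1)})\big|^2. \tag{2.1}
$$
Ties are resolved by smallest norm, and the estimator is $\theta^{(0)}$. For convex $\Theta$, each step is a convex problem.

The second estimator lets the weights depend on the candidate fit. Given a finite set $T_0\subset T$ and probability measures $\nu_v$ on the unit sphere of $\mathcal H$, define
$$
\hat v\in\arg\min_{v\in T_0}N_v(Y-v),\qquad N_v(y)=\Big(\int|u^Ty|^q\,\nu_v(du)\Big)^{1/q}. \tag{2.2}
$$
For $q=2$ this is weighted least squares with weight matrix $\int uu^T\nu_v(du)$.

### 2.2 Notations and Assumptions

We write $\|\cdot\|_q$ for the $L^q$ norm and $\mathrm{TV}$ for total variation distance. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $c,C$ may change from line to line.

**Assumption 1.** For given $q\ge2$ and $\lambda>0$, there is $\mu\in\mathbb R$ such that $E\epsilon=\mu\mathbf 1$ and
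$$
\|u^T(\epsilon-\mu\mathbf 1)\|_q\le\sqrt{(q-1)\lambda}\,|u|\qquad\text{for all }u\in\mathbb R^n.
$$
We denote the class of such error distributions by $\mathcal E_q(\lambda)$.

**Assumption 2.** The set $\Theta\subset\mathbb R^p$ is compact and convex, $v_\theta$ is continuously differentiable, and
$$
|v_{\theta'}-v_\theta-J_\theta(\theta'-\theta)|\le\tfrac18|v_{\theta'}-v_\theta|\qquad\text{for all }\theta,\theta'\in\Theta .
$$

**Definition 1.** For a finitely supported prior $\pi$ on $T$ and $V\sim\pi$, let
$$
\sigma(\pi)^2=E|V-EV|^2,\qquad w_q(\pi)=\max_{|u|=1}\|u^T(V-EV)\|_q .
$$
The *effective dimension* $d_q(s)$ at scale $s>0$ is the supremum of $s^2/w_q(\pi)^2$ over priors that satisfy $\sigma(\pi)\ge s$ and are supported in a ball of radius $12s$. It is zero if no such prior exists.

If $K$ is the covariance matrix of such a prior, then $s^2/w_q(\pi)^2$ is at most the effective rank $\operatorname{tr}K/\lambda_{\max}(K)$.

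**Remark 1.** Gaussian errors with a common mean and $\lambda_\epsilon\le\lambda$ satisfy Assumption 1 for every $q$. Martingale differences with $\|\epsilon_t\|_q^2\le\lambda$ also satisfy it (Rio, 2009). By Minkowski's inequality, so do their absolutely summable linear filters, including causal ARMA processes, with $\lambda$ independent of $n$.

**Remark 2.** Assumption 2 is the tangential cone condition of Hanke, Neubauer and Scherzer (1995), with constant $1/8$. It implies $d_q(s)\le2p$. Indeed, any prior has a support point $v_\theta$ with $E|V-v_\theta|^2\le2\sigma(\pi)^2$. The variance orthogonal to the range of $J_\theta$ is then at most $\sigma(\pi)^2/32$, and the remaining variance is at most $p\,w_2(\pi)^2$.

### 2.3 Theoretical results

All results hold in finite samples, so the model, the design, $p$, $q$ and $\lambda$ may change with $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $2\le q\le p$, and let $M\ge1$. Run (2.1) with $\tau=C_0M(\lambda p/q)^{1/2}$, for a suitable absolute constant $C_0$, and with $2^L\tau\ge D$. Then, with probability at least $1-M^{-q/2}-e^{-p}$,*
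$$
\frac1n|v_{\theta^{(0)}}-v_{\theta_0}|^2\le CM^2\,\frac{\lambda p^2}{qn}.
$$

Assumption 2 gives $|J_{\theta_0}(\theta-\theta_0)|\le\frac98|v_\theta-v_{\theta_0}|$. The same rate therefore holds for $|\theta^{(0)}-\theta_0|^2$ when the eigenvalues of $n^{-1}J_{\theta_0}^TJ_{\theta_0}$ are bounded away from zero.

The next theorem requires no smoothness, convexity or identifiability.

**Theorem 2.** *Let $T$ be bounded, $q\ge2$ and $s>0$.*

*(i) Suppose that $d\ge1$ and $d_q(s')\le d$ for all $s'\ge s$. There is an estimator (2.2), not depending on $\lambda$, such that*
$$
\sup_{\theta_0\in\Theta}\ \sup_{\mathcal E_q(\lambda)}P\big(|\hat v-v_{\theta_0}|>13s\big)\le\Big(\frac{Cq^3\lambda d^2}{s^2}\Big)^{q/2}.
$$

*(ii) Every estimator satisfies*
$$
\sup_{\theta_0\in\Theta}\ \sup_{\mathcal E_q(\lambda)}P\big(|\hat v-v_{\theta_0}|\ge s/2\big)\ge c\min\Big\{1,\frac{\lambda d_q(s)}{s^2}\Big\}^{q/2}.
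$$

Part (ii) limits what any penalty can gain from sparsity. Take a linear model with $p$ centered orthogonal columns of norm $\sqrt n$ and one nonzero coefficient, equal to $\pm\beta$. The uniform prior gives $d_q(\beta\sqrt n)\ge p^{2/q}$. For fixed $q$, uniformly consistent recovery of the coefficient vector therefore requires $n\beta^2/(\lambda p^{2/q})\to\infty$.

For $q=2$, the square in part (i) is attained up to constants, even with bounded errors and bounded $\lambda_\epsilon$.

**Theorem 3.** *Let $p\ge2$ be a power of two and $n=2p^2$. There is a model with $\Theta=\{-1,1\}^p$, $|f|=1$ and $d_2(s)\le6p$ for all $s$, with the following property. For every estimator, there are $\theta_0$ and mean-zero errors with $|\epsilon_t|\le1$ and $\lambda_\epsilon\le6$ such that*
$$
P\big(n^{-1}|\hat v-v_{\theta_0}|^2\ge1/8\big)\ge1/16 .
$$

## 3. Application to a single-index model

Let $p=k+1\ge2$, and let $n$ be a multiple of $2^p$. The design repeats each point $x=(x_0,\dots,x_k)\in\{-1,1\}^p$ equally often. For a known scale $A>0$, consider
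$$
f(x;a,b)=A\Big[\sum_{i=1}^ka_ix_i+b\,x_0\Big\{\cos\Big(\sum_{i=1}^ka_ix_i\Big)+\sin\Big(\sum_{i=1}^ka_ix_i\Big)\Big\}\Big], \tag{3.1}
$$
where $\theta=(a,b)\in[-1,1]^k\times[0,1/16]$.

Expand $\prod_j(\cos a_j+\mathrm i\,x_j\sin a_j)$ and add its real and imaginary parts. Distinct products of design coordinates are orthogonal. Hence, in a suitable orthonormal system of $\mathcal H$,
$$
v_\theta=\rho\,\big(a,\ b\,\varphi(a)\big),\qquad \rho=A\sqrt n,\qquad \varphi(a)=\bigotimes_{i=1}^k(\cos a_i,\sin a_i). \tag{3.2}
$$
The vectors $\varphi,\partial_1\varphi,\dots,\partial_k\varphi$ are orthonormal. Therefore $\varphi$ is 1-Lipschitz and
$$
\rho^{-2}J_\theta^TJ_\theta=\operatorname{diag}(1+b^2,\dots,1+b^2,1).
$$
The linearization error at $(a,b)$, evaluated at $(a',b')$, has norm
$$
\rho\,\big|b'\{\varphi(a')-\varphi(a)\}-b\,\nabla\varphi(a)(a'-a)\big|\le\rho|a'-a|/8 .
$$
Thus the model is analytic, satisfies Assumption 2, and has an information matrix with condition number below $1.01$ in every dimension.

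**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds in model (3.1). If $2\le q\le cp$ and*
$$
\frac{A^2n}{\lambda}\le\frac{c\,p^2}{q\log^2(p/q)}, \tag{3.3}
$$
*then for every estimator there are $\theta_0$ and an error distribution in $\mathcal E_q(\lambda)$ with*
$$
P\big(|\hat v-v_{\theta_0}|\ge A\sqrt n/32\big)\ge1/5 .
$$

For any $\lambda$, choosing $A$ to give equality in (3.3) shows that Theorem 1 is optimal up to $\log^2(p/q)$. By Remark 2, it also shows that for fixed $q$, the factor $d^2$ in Theorem 2(i) cannot be replaced by a smaller power of $d$.

We now turn to the criterion of You et al. (2022). In our notation it is
$$
Q_n(\theta)=(Y-v_\theta)^T\Sigma_w(Y-v_\theta)+\operatorname{pen}(\theta),
$$
where $\Sigma_w=W^T\Sigma_nW$ and $W\mathbf 1=\mathbf 1$.

**Theorem 5.** *In model (3.1), let $q\ge2$. Let $\Sigma_w$ be nonrandom and positive definite on $\mathcal H$, with condition number $\kappa$ there. Let the penalty be any nonrandom continuous function, and let $\hat\theta$ be a global minimizer of $Q_n$. If*
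$$
\frac{A^2n}{\lambda}\le\frac{c\,4^{p/q}}{\kappa^2p^2},
$$
*then there are $\theta_0$ and an error distribution in $\mathcal E_q(\lambda)$ with*
$$
P\big(|v_{\hat\theta}-v_{\theta_0}|>A\sqrt n/64\big)\ge1/2 .
$$

For example, take $A=1$, $q=2$, $n=2^p$, bounded $\kappa$ and $\lambda=C\kappa^2p^2$. Then $p\lambda/n$ tends to zero exponentially fast, but $\hat\theta$ is not uniformly consistent. Under the same conditions, (2.1) attains squared error of order $p^42^{-p}$.

## 4. Conclusion

When dependence is controlled only through a fixed number of moments of linear combinations, the worst-case cost of dimension under the tangential cone condition is quadratic, up to logarithms. A perturbed Gauss–Newton method attains this bound, while a well-conditioned weight matrix and a penalty need not come close to it.

The results have several limits. A factor $\log^2(p/q)$ separates Theorems 1 and 4. Theorem 4 uses an exponentially large design with little signal per observation. Theorem 3 avoids this, but has a finite parameter set. The estimator in Theorem 2 is not claimed to be computationally efficient, or sharp in $q$. Finally, the lower bounds concern the whole class $\mathcal E_q(\lambda)$, and do not exclude better rates under mixing conditions that hold uniformly in $n$.

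## Supplementary Material

## S1. Proof of Theorems

### Proof of Theorem 1

Let $P_l$ be the orthogonal projection onto the range of $J_{\theta^{(l+1)}}$, and let $\Delta_l=|v_{\theta^{(l)}}-v_{\theta_0}|$.

*Step 1: a deterministic recursion.* Write $\theta=\theta^{(l+1)}$, $J=J_\theta$ and $R(\theta')=v_{\theta'}-v_\theta-J(\theta'-\theta)$. By (2.1), $J(\theta^{(l)}-\theta)$ is the projection of
$$
J(\theta_0-\theta)+P_l\{R(\theta_0)+\eta+\tau_l\xi_l\}
$$
onto the convex set $J(\Theta-\theta)$. This set contains $J(\theta_0-\theta)$, so
$$
|J(\theta^{(l)}-\theta_0)|\le|R(\theta_0)|+|P_l(\eta+\tau_l\xi_l)| .
$$
Also $v_{\theta^{(l)}}-v_{\theta_0}=J(\theta^{(l)}-\theta_0)+R(\theta^{(l)})-R(\theta_0)$. Assumption 2 gives $|R(\theta_0)|\le\Delta_{l+1}/8$ and $|R(\theta^{(l)})|\le(\Delta_l+\Delta_{l+1})/8$. Hence
$$
\Delta_l\le\tfrac37\Delta_{l+1}+\tfrac87|P_l(\eta+\tau_l\xi_l)|,
$$
and
$$
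\Delta_0\le2^{-L}D+\frac87\sum_{l<L}2^{-l}\big(|P_l\eta|+\tau_l|P_l\xi_l|\big). \tag{S1.1}
$$

*Step 2: fixed projections.* Let $\Pi$ be a nonrandom orthogonal projection of rank at most $p$. Let $G\sim N(0,I_n)$ be independent of $\eta$, and let $g\sim N(0,1)$. Conditioning first on $\eta$ and then on $G$ gives
$$
\|g\|_q\,\big\||\Pi\eta|\big\|_q=\|G^T\Pi\eta\|_q\le\sqrt{(q-1)\lambda}\,\big\||\Pi G|\big\|_q .
$$
We have $\|g\|_q\ge c\sqrt q$ and $\||\Pi G|\|_q\le C\sqrt{p+q}$. Since $q\le p$,
$$
\big\||\Pi\eta|\big\|_q^2\le C_1\lambda p. \tag{S1.2}
$$

*Step 3: data-dependent projections.* Step $l$ uses the data only through $o_l=P_l(Y+\tau_l\xi_l)$. Under the true law $\mathbb P$, given $\eta$ and the earlier steps,
$$
o_l\sim N\big(P_lv_{\theta_0}+P_l\eta,\ \tau_l^2P_l\big).
$$
Let $\mathbb Q$ give $\eta$ the same distribution but omit every shift $P_l\eta$. Under $\mathbb Q$, the projections are independent of $\eta$. Put $Z=\sum_l|P_l\eta|^2/\tau_l^2$. By (S1.2) and Minkowski's inequality,
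$$
\|Z\|_{L^{q/2}(\mathbb Q)}\le3C_1\lambda p/\tau^2 .
$$

Define a third law $\tilde{\mathbb P}$. It retains the shift at a step if the running sum for $Z$, including that step, is at most $q$, and omits the shift otherwise. This decision depends only on $\eta$ and the earlier steps. The laws $\mathbb P$ and $\tilde{\mathbb P}$ agree until the first omission, so $\mathbb P(Z>q)=\tilde{\mathbb P}(Z>q)$.

Let $\Lambda=d\tilde{\mathbb P}/d\mathbb Q$, and let $\tilde Z\le q$ be the sum of the retained terms of $Z$. Then $\Lambda^2e^{-\tilde Z}$ is the likelihood ratio obtained by doubling the retained shifts. It has $\mathbb Q$-mean one, so $E_{\mathbb Q}\Lambda^2\le e^q$. The Cauchy–Schwarz and Markov inequalities give
$$
\mathbb P(Z>q)\le\{e^q\,\mathbb Q(Z>q)\}^{1/2}\le\Big(\frac{3e^2C_1\lambda p}{q\tau^2}\Big)^{q/4}=M^{-q/2},
$$
where we take $C_0^2=3e^2C_1$.

*Step 4: conclusion.* On $\{Z\le q\}$ we have $|P_l\eta|\le\sqrt q\,\tau_l$ for every $l$. Since $\xi_l$ is independent of $P_l$, the sum $\sum_l(2/3)^l|P_l\xi_l|$ has $L^p$ norm at most $C\sqrt p$. It exceeds $eC\sqrt p$ with probability at most $e^{-p}$. Outside these two exceptional events, (S1.1) gives $\Delta_0\le C\tau\sqrt p$. ∎

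### Proof of Theorem 2

The first lemma is a standard type of Hellinger bound (compare Kabanov, Liptser and Shiryaev, 1986).

**Lemma 1.** *Let $P,Q$ be laws on finitely many sequences of a fixed length, given by transition probabilities $p_i,q_i$ that may depend on the past. Put $h_i=\|\sqrt{p_i}-\sqrt{q_i}\|_{\ell^2}$. If $E_P\sum_ih_i^2\le1/4000$, then $\mathrm{TV}(P,Q)\le1/5$.*

*Proof.* Let $\tilde Q$ use $q_i$ while $h_1^2+\dots+h_i^2\le1/400$, and $p_i$ afterwards. Write $\tilde q_i$ for its transitions and $r_i=\sum\sqrt{p_i\tilde q_i}$. Along every path, $\prod_ir_i\ge1-1/800$. Since $\prod_i(\sqrt{p_i\tilde q_i}/r_i)$ is a probability law on paths, $\sum\sqrt{P\tilde Q}\ge1-1/800$. Hence $\mathrm{TV}(P,\tilde Q)\le1/20$.

The switch has $P$-probability at most $1/10$, and thus $\tilde Q$-probability at most $3/20$. The laws $Q$ and $\tilde Q$ agree until the switch, so $\mathrm{TV}(Q,\tilde Q)\le3/20$. ∎

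**Lemma 2.** *Suppose $d_q(s')\le d$, and put $\alpha=s'/(20\sqrt d)$. Let $U\subset T$ be a finite set contained in a ball of radius $12s'$. For every $z\in\mathcal H$ there are a point $m(z)$ and a finitely supported probability measure $\nu^z$ on the unit sphere of $\mathcal H$ such that, for $v\in U$,*
$$
|v-m(z)|>2s'\quad\Longrightarrow\quad\big\|\{u^T(v-z)\}_+\big\|_{L^q(\nu^z)}\ge\alpha .
$$

*Proof.* We may assume that $U$ is nonempty. Let $w=s'/\sqrt d$. For a prior $\pi$ on $U$, a point $m\in\operatorname{conv}U$ and a probability measure $\nu$ on the sphere, define
$$
\Phi(\pi;m,\nu)=\int\Big\{|v-m|^2-144s'^2(2/w)^q\int|u^T(v-z)|^q\,\nu(du)\Big\}\pi(dv).
$$
We claim that $\min_{m,\nu}\Phi\le s'^2$ for every $\pi$. Take $m=EV$. The claim is immediate if $\sigma(\pi)<s'$. Otherwise $w_q(\pi)\ge w$. Since $\|u^T(V-EV)\|_q\le2\|u^T(V-z)\|_q$, some unit vector $u$ has $\|u^T(V-z)\|_q\ge w/2$. As $\sigma(\pi)^2\le144s'^2$, the point mass at $u$ gives $\Phi\le0$.

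The function $\Phi$ is continuous, linear in $\pi$ and convex in $(m,\nu)$, on compact convex sets. The maximum and minimum can therefore be interchanged (Sion, 1958). So one pair $(m,\nu)$ makes the expression in braces at most $s'^2$ for every $v\in U$. By Carathéodory's theorem we may take $\nu$ finitely supported, and we may then symmetrize it. If $|v-m|>2s'$, it follows that
$$
\int\{u^T(v-z)\}_+^q\,\nu(du)\ge\frac1{96}(w/2)^q\ge(w/20)^q. \qquad∎
$$

**Lemma 3.** *Under the hypothesis of Theorem 2(i), let $T_0\subset T$ be finite. There are measures $\nu_v$, $v\in T_0$, such that for all $y\in\mathcal H$ and all $v,v'\in T_0$ with $|v-v'|>12s$,*
$$
\max\{N_v(y-v),\,N_{v'}(y-v')\}>\frac{s}{C_2qd},
$$
*where $C_2\ge1$ is an absolute constant.*

*Proof.* We construct a random search with input $y$. The measure $\nu_v$ will record the directions it examines when $y=v$.

*Step 1: one run.* Fix $s'\ge s$ and a starting point $z_0$. Apply Lemma 2 to $U=\{v\in T_0:|v-z_0|\le12s'\}$, fixing one choice of $(m(z),\nu^z)$ for each $z$. From the state $z$, the search chooses among the following moves with probabilities proportional to their weights:

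- stay at $z$, with weight $\alpha^q$;
- move to $z+\alpha u/16$, with weight $\{u^T(y-z)\}_+^q\,\nu^z(\{u\})$.

It makes $I=\lceil256\cdot144\,s'^2/\alpha^2\rceil\le Cd$ steps. It then outputs $m(z_i)$, with $i$ uniform on $\{0,\dots,I-1\}$.

Suppose $y=v\in U$. Put $X=\{u^T(v-z)\}_+$ and $\beta=\|X\|_{L^q(\nu^z)}$. Since $\int X^{q+1}d\nu^z\ge\beta^{q+1}$, the expected change of $|z-v|^2$ in one step is at most
$$
\frac{\beta^q}{\alpha^q+\beta^q}\Big(\frac{\alpha^2}{256}-\frac{\alpha\beta}{8}\Big)\le\frac{\alpha^2}{256}-\frac{\alpha^2}{16}\,1\{\beta\ge\alpha\}.
$$
Summing over the steps and using Lemma 2, we obtain
$$
P(|\text{output}-v|>2s')\le\frac1{16}+\frac{16\cdot144s'^2}{I\alpha^2}\le\frac18 .
$$

*Step 2: decreasing scales.* Choose $L\ge0$ with $12\cdot2^Ls\ge D$, and start from a fixed point of $T$. For $l=L,\dots,0$, make $2(l+3)$ independent runs from the current point at scale $s'=2^ls$. Replace the current point by the first output that has more than half of the outputs within distance $4s'$ of it. If there is none, keep the current point.

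Suppose $y=v\in T_0$ and the current point is within $12s'$ of $v$. More than half of the outputs are then within $2s'$ of $v$, except with probability at most $2^{2(l+3)}8^{-(l+3)}=2^{-(l+3)}$. In that case the new point is within $6s'$ of $v$, as the next scale requires. The final point is therefore within $6s$ of $v$ with probability at least $3/4$.

Let $P_y$ be the law of the whole history, which has finitely many possible values. We have shown that
$$
\mathrm{TV}(P_v,P_{v'})\ge1/2\qquad\text{if }v,v'\in T_0,\ |v-v'|>12s. \tag{S1.3}
$$

*Step 3: stability in the input.* For nonnegative $G,G'$ in the unit ball of $L^q$,
$$
\|G^{q/2}-G'^{\,q/2}\|_2\le\tfrac q2\|G-G'\|_q .
$$
This follows by differentiating along the segment from $G$ to $G'$ and applying Hölder's inequality.

Add an atom of mass one to $\nu^z$, representing the decision to stay. Let $F_y$ equal $\alpha$ on this atom and $\{u^T(y-z)\}_+$ on the sphere. The transition density for input $y$ is $(F_y/\|F_y\|_q)^q$. Moreover,
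$$
\Big\|\frac{F_y}{\|F_y\|_q}-\frac{F_v}{\|F_v\|_q}\Big\|_q\le\frac{2\|F_y-F_v\|_q}{\|F_v\|_q}\le\frac2\alpha\|u^T(y-v)\|_{L^q(\nu^z)} .
$$
Index the steps of all runs by $i$, and let $\alpha_i,\nu_i$ be the threshold and measure used at step $i$. The transitions of $P_v$ and $P_y$ then satisfy
$$
h_i\le q\,\alpha_i^{-1}\|u^T(y-v)\|_{L^q(\nu_i)} .
$$
The choices of output indices do not depend on the input and contribute zero.

The $\alpha_i$ are nonrandom, and
$$
\Omega:=\sum_i\alpha_i^{-2}\le\sum_{l\ge0}2(l+3)\cdot Cd\cdot\frac{400d}{4^ls^2}\le\frac{Cd^2}{s^2}.
$$
Define the probability measure $\nu_v=\Omega^{-1}E_{P_v}\sum_i\alpha_i^{-2}\nu_i$. By concavity of $x\mapsto x^{2/q}$,
$$
E_{P_v}\sum_ih_i^2\le q^2\,\Omega\,N_v(y-v)^2 .
$$
For large enough $C_2$, Lemma 1 shows that $N_v(y-v)\le s/(C_2qd)$ implies $\mathrm{TV}(P_v,P_y)\le1/5$. By (S1.3), this cannot hold for both $v$ and $v'$. ∎

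*Proof of (i).* Let $\delta=s/(2C_2qd)$, let $T_0\subset T$ be a finite $\delta$-net, and use the measures of Lemma 3. Fix $v\in T_0$ within $\delta$ of $v_{\theta_0}$. The seminorm $N_v$ is bounded by the Euclidean norm. If $N_v(\eta)\le\delta$, then
$$
N_{\hat v}(Y-\hat v)\le N_v(Y-v)\le2\delta .
$$
Lemma 3 gives $|\hat v-v|\le12s$, and so $|\hat v-v_{\theta_0}|\le13s$. Finally, $EN_v(\eta)^q\le\{(q-1)\lambda\}^{q/2}$ by Assumption 1, and Markov's inequality completes the proof.

*Proof of (ii).* If $(V,V',y)$ and $(V',V,y)$ have the same law, the triangle inequality gives, for any estimator,
$$
P(|\hat v-V|\ge s/2)\ge\tfrac12P(|V-V'|\ge s). \tag{S1.4}
$$
Take a prior $\pi$ as in Definition 1, and independent $V,V'\sim\pi$. Since $E|V-V'|^2\ge2s^2$ and $|V-V'|\le24s$, we have $P(|V-V'|\ge s)\ge1/576$.

Let $B$ be an independent Bernoulli variable with mean $\min\{1,\lambda/w_q(\pi)^2\}^{q/2}$. When $V=v_\theta$, take
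$$
\epsilon=B(V'-EV')-\Big(n^{-1}\sum_tf(x_t;\theta)\Big)\mathbf 1 .
$$
Given $\theta$, this distribution belongs to $\mathcal E_q(\lambda)$. On $\{B=1\}$ the data are $y=V+V'-EV'$, so (S1.4) applies. The average probability of failure is at least $EB/1152$. Taking the supremum over $\pi$ proves the claim. ∎

### Proof of Theorem 3

Let $p=2^m$, and set $\theta_i=1$ for $i\le0$. The design points are the triples $(x_0,l,S)$ with $x_0=\pm1$, $1\le l\le p$ and $S\subset\{l-m,\dots,l-1\}$. Define
$$
f(x_0,l,S;\theta)=x_0\,\theta_l\prod_{i\in S}\theta_i .
$$
The mean vector is already centered. Its $l$-th block is $\sqrt{2p}\,\theta_l\,e_{l,u}$, where $u=(\theta_{l-m},\dots,\theta_{l-1})$ and the vectors $e_{l,u}$ are orthonormal.

*The dimension.* Take any prior, with covariance matrix $K$. Let $\omega_l$ be the probability of the most likely value of $(\theta_{l-m},\dots,\theta_l)$. Then $\omega_0=1$ and $\omega_l\ge\omega_{l-1}/2$. The coordinate along the most likely value of block $l$ equals $\sqrt{2p}$ with probability $\omega_l$, and is nonpositive otherwise. Hence
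$$
\lambda_{\max}(K)\ge2p\,\omega_l(1-\omega_l)\qquad\text{for every }l .
$$
If some $\omega_l<3/4$, the first such value is at least $3/8$. Then $\lambda_{\max}(K)\ge3p/8$, while $\operatorname{tr}K\le2p^2$. Otherwise block $l$ contributes at most $8p(1-\omega_l)\le\frac{16}3\lambda_{\max}(K)$ to the trace. In both cases $\operatorname{tr}K\le6p\,\lambda_{\max}(K)$.

*The errors.* Draw $\theta$ uniformly, and independently draw $j$ uniformly from $\{1,\dots,p\}$. Let $\theta'$ agree with $\theta$ before index $j$, and consist of fresh independent signs from $j$ onwards. Let $\epsilon$ equal $v_{\theta'}$ on the blocks $l\ge j$, and zero on the others.

Given $\theta$ and $j$, the blocks of $\epsilon$ are martingale differences. Given $\theta$, the vector $\epsilon$ therefore has mean zero, and its covariance is diagonal in the system $e_{l,u}$. The diagonal entries are at most
$$
2p\cdot\frac1p\sum_{j=1}^l2^{-\min(l-j,\,m)}\le6 .
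$$
The data $y=v_\theta+\epsilon$ are symmetric in the exchangeable pair $(\theta,\theta')$. Also $E|v_\theta-v_{\theta'}|^2=2p(p+1)\ge n$ and $|v_\theta-v_{\theta'}|^2\le4n$. Thus $P(|v_\theta-v_{\theta'}|^2\ge n/2)\ge1/8$, and (S1.4) finishes the proof. ∎

### Proof of Theorem 4

For $z\in\{-1,1\}^k$ and $S\subset\{1,\dots,k\}$, write $z_S=\prod_{i\in S}z_i$. We use the inequality of Bonami (1970): for uniform $z$, real coefficients $c_S$ and $q\ge2$,
$$
\Big\|\sum_Sc_Sz_S\Big\|_q^2\le\sum_S(q-1)^{|S|}c_S^2. \tag{S1.5}
$$
Put $e(t)=(\cos t,\sin t)$ and $e^\perp(t)=(-\sin t,\cos t)$. Let $E_S(a)$ be the tensor product whose $i$-th factor is $e^\perp(a_i)$ for $i\in S$, and $e(a_i)$ otherwise. For each $a$ these vectors form an orthonormal basis, and $E_\emptyset(a)=\varphi(a)$.

The next lemma splits $\varphi(a)$ into two parts, each with small coefficients in one of two nearby bases.

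**Lemma 4.** *Let $0<r\le1/2$, $0<\psi<\pi/2$ and $\gamma=\sin\psi\le r/2$. There are real numbers $w_S,w'_S$, bounded in absolute value by $e^{-k\gamma r/4}(2r)^{|S|}$, such that for all $a\in\mathbb R^k$ and $z\in\{-1,1\}^k$,*
$$
\varphi(a)=\sum_Sw_Sz_SE_S(a)+\sum_Sw'_Sz_SE_S(a+\psi z).
$$

*Proof.* For complex $\zeta$, put $h(\zeta)=\exp\{k\gamma(\zeta^2/(4r)-\zeta/2)\}$. With $a'=a+\psi z$, let
$$
g_i(\zeta)=e(a_i)+\zeta z_ie^\perp(a_i)=(\cos\psi+\zeta\gamma)\,e(a_i')+(\zeta\cos\psi-\gamma)\,z_ie^\perp(a_i').
$$
By the mean value property, $\varphi(a)$ is the average of $h(\zeta)\bigotimes_ig_i(\zeta)$ over $\zeta=re^{\mathrm i\omega}$. Use the first expression for $g_i$ on the right half of the circle, and the second on the left half. This gives the identity, with
$$
w_S=\frac1{2\pi}\int_{\operatorname{Re}\zeta\ge0}h(\zeta)\,\zeta^{|S|}\,d\omega,
$$
$$
w'_S=\frac1{2\pi}\int_{\operatorname{Re}\zeta<0}h(\zeta)\,(\cos\psi+\zeta\gamma)^{k-|S|}(\zeta\cos\psi-\gamma)^{|S|}\,d\omega .
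$$
Both are real, by symmetry under conjugation.

Let $\zeta_1=\operatorname{Re}\zeta$. Since $\operatorname{Re}\zeta^2=2\zeta_1^2-r^2$ and $|\zeta_1|\le r$,
$$
|h(\zeta)|\le\exp\Big\{k\gamma\Big(\frac{|\zeta_1|-\zeta_1}{2}-\frac r4\Big)\Big\}.
$$
This proves the bound on $w_S$. For $\zeta_1<0$, the inequality $\cos\psi\ge1-\gamma^2$ gives
$$
|\cos\psi+\zeta\gamma|^2=1-(1-r^2)\gamma^2-2|\zeta_1|\gamma\cos\psi\le1-2|\zeta_1|\gamma\le e^{-2|\zeta_1|\gamma}.
$$
Since $|\zeta_1|\gamma\le1/8$, we also have
$$
|\zeta\cos\psi-\gamma|\le3r/2\le2re^{-|\zeta_1|\gamma}.
$$
The $k$ factors $e^{-|\zeta_1|\gamma}$ cancel the factor $e^{k\gamma|\zeta_1|}$ in the bound on $h$. This proves the bound on $w'_S$. ∎

We apply the lemma with
$$
\ell=\log(k/q),\qquad r=\frac1{2\sqrt q},\qquad \gamma=\frac{8\sqrt q\,\ell}{k}.
$$
If $q/k$ is below a small absolute constant, then $\ell\ge1$, $\gamma\le r/2$ and $\pi\gamma\sqrt k\le1/5$. Also $\psi\le2\gamma$, and the coefficients are bounded by $(q/k)\,q^{-|S|/2}$. In the coordinates (3.2), define
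$$
y(a,z)=\rho\Big(a,\ \tfrac1{16}\sum_Sw'_Sz_SE_S(a+\psi z)\Big).
$$

Let $g(a)=\prod_i\cos^2(\pi a_i/2)$, a density on $[-1,1]^k$. We compare two experiments. In both, $z$ is uniform and independent of the parameter.

1. The parameter is $(a,1/16)$ with $a\sim g$, and the data are $y(a,z)$. By Lemma 4, the error is $-\rho\big(0,\frac1{16}\sum_Sw_Sz_SE_S(a)\big)$.
2. The parameter is $(a',0)$ with $a'\sim g$, and the data are $y(a'-\psi z,z)$. The error is $\rho\big(-\psi z,\frac1{16}\sum_Sw'_Sz_SE_S(a')\big)$.

Fix the parameter in either experiment. By (S1.5) and the triangle inequality, the inner product of the error with any unit vector has $L^q$ norm at most
$$
\rho\big(\psi\sqrt{q-1}+q/k\big)\le3\rho\gamma\sqrt{q-1}.
$$
Under (3.3) with small enough $c$, this is at most $\sqrt{(q-1)\lambda}$.

The square root of each factor of $g$, extended by zero, has a derivative with squared $L^2$ norm $\pi^2/4$. A shift by $\psi$ therefore changes it by at most $\pi\psi/2$ in $L^2$. Squared Hellinger distance is subadditive over products. Hence, for each $z$, the laws of $a$ and $a'-\psi z$ are within
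$$
\pi\psi\sqrt k/2\le1/5
$$
in total variation. The same bound holds for the two laws of the data.

Every mean vector in the first experiment is at distance at least $\rho/16$ from every mean vector in the second. The two average probabilities of an estimation error of at least $\rho/32$ therefore sum to at least $4/5$. For some fixed parameter, this probability is at least $2/5$.

Multiply the corresponding error by an independent random sign. The new error has mean zero, belongs to $\mathcal E_q(\lambda)$, and leaves a failure probability of at least $1/5$. ∎

### Proof of Theorem 5

Rescale $Q_n$ so that the eigenvalues of $\Sigma_w$ on $\mathcal H$ lie in $[1,\kappa]$, and let $\Sigma_w^{-1}$ denote its inverse on $\mathcal H$. Write $\hat v(y)$ for the fitted vector. Adding the optimality inequalities for two data vectors $y,y'\in\mathcal H$ cancels the penalty and gives
$$
\{\hat v(y')-\hat v(y)\}^T\Sigma_w(y'-y)\ge0. \tag{S1.6}
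$$

For $z\in\{-1,1\}^k$, let $v_z$ be the mean vector at $(\pi z/4,1/16)$, and let $u_z=(0,\varphi(\pi z/4))$. The $2^k$ vectors $u_z$ are orthonormal. Moreover, $u_z^Tv_z=\rho/16$ and $|v_z|\le\rho\sqrt k$. If $|\hat v(v_z)-v_z|>\rho/64$ for some $z$, the theorem holds with zero errors. We assume otherwise.

Put $R=65\kappa k\rho$ and $y_z=R\,\Sigma_w^{-1}u_z$. Suppose that $|\hat v(y_z)|\le\rho/64$. Then $\Delta=\hat v(v_z)-\hat v(y_z)$ is within $\rho/32$ of $v_z$. Hence $u_z^T\Delta\ge\rho/32$ and $|\Delta|\le2\rho\sqrt k$. By (S1.6),
$$
R\rho/32\le\Delta^T\Sigma_wv_z\le2\kappa k\rho^2,
$$
which contradicts the choice of $R$. Thus $|\hat v(y_z)|>\rho/64$ for every $z$.

Take $\theta_0=0$, so that $v_{\theta_0}=0$, and let $\epsilon$ be uniform on the vectors $\pm y_z$. The estimator fails with probability at least $1/2$. The error has mean zero, and for every unit vector $u\in\mathcal H$,
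$$
E|u^T\epsilon|^q=R^q2^{-k}\sum_z|u_z^T\Sigma_w^{-1}u|^q\le R^q2^{-k}.
$$
Assumption 1 therefore holds when $R^24^{-k/q}\le\lambda$. This follows from the hypothesis for small enough $c$. ∎

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. STOC*.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 335–402.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015). Preserving statistical validity in adaptive data analysis. *Proc. STOC*.

Feldman, V. (2017). A general characterization of the statistical query complexity. *Proc. COLT*. arXiv:1608.02198.

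Hanke, M., A. Neubauer, and O. Scherzer (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 21–37.

Hu, S. (2004). Consistency for the least squares estimator in nonlinear regression model. *Statist. Probab. Lett.* 67, 183–192.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.* 40, 633–643.

Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* 1, 171–225.

Kabanov, Yu. M., R. Sh. Liptser, and A. N. Shiryaev (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71, 19–35.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

McSherry, F. and K. Talwar (2007). Mechanism design via differential privacy. *Proc. FOCS*.

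Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Prakasa Rao, B. L. S. (1984). The rate of convergence of the least squares estimator in a non-linear regression model with dependent errors. *J. Multivariate Anal.* 14, 315–322.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* 9, 501–513.

Wu, W. B. and Y. N. Wu (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.* 10, 352–379.

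You, H., K. Yoon, W.-Y. Wu, J. Choi, and C. Y. Lim (2022). Regularized nonlinear regression with dependent errors and its application to a biomechanical model. arXiv:2210.13550.
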